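\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{On Minimax Goodness-of-fit Testing for the Invariant Density of a Multidimensional Ergodic Diffusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ergodic diffusion process in $\R^d$ is observed up to time $T$. Under the null hypothesis its invariant density is known up to a shift parameter. The drift is otherwise unknown and the process need not be reversible. The minimax rate of testing in the Cram\'er-von Mises ($L^2$) distance is found for every dimension and every smoothness $\beta\ge1$ of the density. It is $T^{-1/2}$ for $d\le3$, $T^{-1/2}(\log T)^{1/4}$ for $d=4$, and $T^{-2\beta/(4\beta+d-4)}$ for $5\le d\le4\beta$. For $d>4\beta$ it is $T^{-d/(4d-8)}$ up to a logarithmic factor, whatever the smoothness. Thus the rate is faster than $T^{-1/4}$ in every dimension, even if the drift is only bounded and measurable. Under the same conditions the integral of the squared density can be estimated at the rate $T^{-1/2}$.
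\end{abstract}

\section{Introduction}

We ask how close the invariant density of an ergodic diffusion can be to a given shift family while one trajectory still reveals the difference. For a scalar process, Negri and Zhou \cite{NZ} tested such a family by means of the statistic
$$
T\int\big(\hat f_T(x)-f_*(x-\hat\vth_T)\big)^2\dd x ,
$$
where $\hat f_T$ is the local time estimator, and they proved that its limit law is free of the parameter. Two difficulties arise when $d\ge2$. There is no local time, and the invariant density no longer determines the drift, so a hypothesis on the density leaves an infinite-dimensional nuisance parameter. We construct a test of Cram\'er-von Mises type in every dimension, with a threshold free of both the shift and the nuisance, and we show that its rate cannot be improved, except possibly by a logarithmic factor when $d>4\beta$.

For comparison, take $n$ independent observations with a density $f$ of smoothness $\beta$. The minimax rate of testing in $L^2$ is then Ingster's rate $n^{-2\beta/(4\beta+d)}$, see \cite{IS}, \cite{APS}. The functional $\int f^2$, which is the only nonlinear term of the Cram\'er-von Mises distance, cannot be estimated at the rate $n^{-1/2}$ when $\beta<d/4$, see Bickel and Ritov \cite{BR} and Birg\'e and Massart \cite{BM}. In both problems the exponent tends to zero as $d$ grows.

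For scalar diffusions the theory is presented in Kutoyants \cite{K04}. Distribution free tests were proposed by Negri and Nishiyama \cite{NN}, Kutoyants \cite{K10}, and Kleptsyna and Kutoyants \cite{KK}, and further parameter free tests by Kutoyants \cite{K13}. Brutsche and Rohde \cite{BrR} obtained minimax tests for the drift in the supremum norm and outlined a multidimensional extension. Stationary densities are compared in $L^2$ by A\"it-Sahalia \cite{AS} and, in any dimension, by Martin, Nishiyama, Stachurski and Xie \cite{MNSX}. The last test uses the transition density of the null model, and its power is studied along fixed directions. For $d\ge3$ the invariant density can be estimated at the rate $T^{-\beta/(2\beta+d-2)}$ (Dalalyan and Rei\ss\ \cite{DR}), and this is optimal for the pointwise risk (Amorino and Gloter \cite{AG}). Nickl and Ray \cite{NR} proved limit theorems for non-reversible processes with $d\le3$. We do not know of a published minimax rate for testing the invariant density when $d\ge2$.

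The estimation rate suggests that the diffusion merely lowers the effective dimension. For $d\le4\beta$ this is so: a kernel statistic of the kind used by Gin\'e and Nickl \cite{GN} is optimal, and $d$ is replaced by $d-4$ in Ingster's rate. The number four appears because two Brownian paths meet only if $d\le3$ \cite{DEK}. For $d>4\beta$ the answer is different, and the exponent stays above $1/4$. The reason is Lemma \ref{key}. A short piece of trajectory starting at $x$, together with an independent piece starting somewhere near $x$, gives an estimator of the density \emph{at the point $x$} whose bias is smaller than any prescribed power of the bandwidth. The drift may be arbitrarily rough. The proof uses an approximate regeneration, which recalls the splitting of Nummelin \cite{Nu} but does not require the transition law to be known.

\section{Main Results}

We observe the stationary weak solution in $\R^d$ of
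\begin{equation}\label{sde}
\dd X_t=S(X_t)\dd t+\dd W_t,\qquad 0\le t\le T .
\end{equation}
Fix positive constants $L,\gamma,r_0$ and let $\Sigma$ be the class of drifts which satisfy the following condition.

\medskip
$\mathcal A_0$. {\it The function $S$ is measurable, $|S|\le L$, and $S(x)\cdot x\le-\gamma|x|$ for $|x|\ge r_0$.}
\medskip

Each $S\in\Sigma$ has a unique invariant density $f_S$. We write $\P_S,\E_S$ for the stationary law and expectation, $\|\cdot\|$ for the norm of $L^2(\R^d)$, and $H^\beta$ for the Sobolev space. For $\beta\ge1$ put
$$
\Sigma_\beta=\{S\in\Sigma:\ \|f_S\|_{H^\beta}\le L_1\}.
$$
If $L_1$ is large then $\Sigma_1=\Sigma$, by Lemma \ref{basic}. So the case $\beta=1$ involves no smoothness assumption.

Let $f_*$ be a known density, $f_\vth=f_*(\cdot-\vth)$ and $0\in\Theta\subset\R^d$. The hypotheses are
\begin{align*}
\mathcal H_0\quad&:\qquad S\in\Sigma_\beta,\quad f_S=f_\vth\ \text{ for some }\vth\in\Theta,\\
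\mathcal H_1(r)\quad&:\qquad S\in\Sigma_\beta,\quad \inf_{\vth\in\Theta}\|f_S-f_\vth\|\ge r .
\end{align*}
We assume that $f_*$ is regular and lies in the interior of the model.

\medskip
$\mathcal A_1$. {\it We have $f_*=f_{S_*}$ for an infinitely differentiable $S_*\in\Sigma$ with $\sup|S_*|<L$. Moreover $\|f_*\|_{H^\beta}<L_1$, and the Fourier transform of $f_*$ satisfies $\int(1+|u|)|\hat f_*(u)|\dd u<\infty$.}
\medskip

Define the rate
\begin{equation}\label{rate}
\rho_T=\begin{cases}
T^{-1/2}, & d\le3,\\
T^{-1/2}(\log T)^{1/4}, & d=4,\\
T^{-2\beta/(4\beta+d-4)}, & 5\le d\le4\beta,\\
T^{-d/(4d-8)}, & d>4\beta .
\end{cases}
\end{equation}
The bandwidth is $h=T^{-1/2}$ for $d\le4$. For $d\ge5$ we put $\bar\beta=\max(\beta,d/4)$ and $h=T^{-2/(4\bar\beta+d-4)}$, so that $\rho_T=h^{\bar\beta}$. Let $\bar\rho_T=\rho_T$ if $d\le4\beta$, and $\bar\rho_T=\rho_T(\log T)^{C_0}$ if $d>4\beta$, where $C_0$ is a sufficiently large constant.

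Put $T_1=T/2-(\log T)^2$, $I=[0,T_1]$ and $I'=[T/2,T/2+T_1]$. The empirical measures of the two blocks are
$$
\mu_T(\varphi)=\frac1{T_1}\int_I\varphi(X_t)\dd t,\qquad
\mu_T'(\varphi)=\frac1{T_1}\int_{I'}\varphi(X_t)\dd t .
$$
Denote by $X^{(t)}=(X_{t+s},\,0\le s\le1)$ the piece of trajectory starting at time $t$. We estimate $\|f_S\|^2$ by
$$
\hat N_T=\frac1{T_1^2}\int_I\int_{I'}k\big(X^{(t)},X^{(t')}\big)\dd t'\dd t .
$$
To define $k$, fix a smooth, even, compactly supported function $\kappa$ with integral one, whose moments of orders $1,\dots,\lceil2\beta\rceil$ vanish, and let $\kappa_h=h^{-d}\kappa(\cdot/h)$. If $d\le4\beta$ we take $k(\omega,\omega')=\kappa_h(\omega_0-\omega'_0)$. If $d>4\beta$ we take the kernel constructed in Lemma \ref{key}, with $m=d$.

The notation $\xi_T=O_\P(a_T)$ means that
$$
\lim_{K\to\infty}\varlimsup_{T\to\infty}\sup_{S\in\Sigma_\beta}\P_S(|\xi_T|>Ka_T)=0 .
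$$
The first result says that $\hat N_T$ is linear up to a remainder of order $\bar\rho_T^2$.

\begin{theorem}\label{T1}
For $S\in\Sigma_\beta$ we have
\begin{equation}\label{exp}
\hat N_T-\|f_S\|^2=\frac1{T_1}\int_{I\cup I'}\big(f_S(X_t)-\|f_S\|^2\big)\dd t+O_\P(\bar\rho_T^2).
\end{equation}
\end{theorem}

The proof is given in Section \ref{S1}. In all cases $\bar\rho_T^2=o(T^{-1/2})$. Taking $\beta=1$ and using the central limit theorem for bounded, exponentially mixing processes, we see that $\sqrt T(\hat N_T-\|f_S\|^2)$ is asymptotically normal in every dimension under the condition $\mathcal A_0$ alone.

The Cram\'er-von Mises type statistic and the test are
$$
\delta_T=\inf_{\vth\in\Theta}\Big\{\hat N_T-(\mu_T+\mu_T')(f_\vth)+\|f_*\|^2\Big\},
\qquad
\psi_T=\1_{\{\delta_T>d_\vep\bar\rho_T^2\}} .
$$

\begin{theorem}\label{T2}
Let the condition $\mathcal A_1$ hold. For every $\vep\in(0,1)$ there are constants $d_\vep$ and $C_\vep$ such that
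$$
\varlimsup_{T\to\infty}\ \sup_{\mathcal H_0}\E_S\psi_T\le\vep,
\qquad
\varlimsup_{T\to\infty}\ \sup_{\mathcal H_1(C_\vep\bar\rho_T)}\E_S(1-\psi_T)\le\vep .
$$
\end{theorem}

The proof is given in Section \ref{S2}. The lower bound holds even if the drift under the null hypothesis is completely known.

\begin{theorem}\label{T3}
Let the condition $\mathcal A_1$ hold. For every $\vep\in(0,1)$ there is $c_\vep>0$ such that
$$
\varliminf_{T\to\infty}\ \inf_\psi\Big\{\E_{S_*}\psi+\sup_{\mathcal H_1(c_\vep\rho_T)}\E_S(1-\psi)\Big\}\ge1-\vep ,
$$
where the infimum is over all tests based on $(X_t,\,0\le t\le T)$.
\end{theorem}

The proof is given in Section \ref{S3}. Hence $\rho_T$ is the exact minimax rate for $d\le4\beta$. For $d>4\beta$ the exponent is exact, but we do not know whether the logarithmic factor can be removed.

\medskip
\noindent\textbf{Remark.} Let $\Theta=\R^d$. Then $\delta_T$ is invariant under translations of the trajectory. Under the narrower hypothesis $S=S_*(\cdot-\vth)$ of \cite{NZ}, its law is therefore free of $\vth$ for each $T$. Its $1-\vep$ quantile under $S_*$ is at most $C\bar\rho_T^2$, so it can serve as the threshold, with the same rate of separation.

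\section{Proof of Theorem \ref{T1}}\label{S1}

We write $f=f_S$. The transition operator of \eqref{sde} is $P_t$, its density is $p_t(x,y)$, and $\E_y$ is the expectation for the process started at $y$. The density of $\mathcal N(0,t\,\mathrm{Id})$ is $q_t$. The positive constants $C,c$ may change from line to line and do not depend on $S$ or $T$. Put
$$
\pi_t(x,y)=f(x)\big(p_t(x,y)-f(y)\big).
$$

\begin{lemma}\label{basic}
Uniformly in $S\in\Sigma$, $t>0$ and $|w|\le1/2$, we have $f\le C$, $p_t\le C(t\wedge1)^{-d/2}$ and
\begin{gather}
\|\pi_t\|_{L^1}\le Ce^{-ct},\qquad \|\pi_t\|_\infty\le Ct^{-d/2}e^{-ct},\label{mix}\\
\|f\|_{H^1}\le C,\qquad \|f(\cdot+w)-f\|_\infty\le C|w|\log(1/|w|),\label{reg}\\
\operatorname{Var}_S\int_0^t\varphi(X_s)\dd s\le Ct\min\big(\|\varphi\|^2,\|\varphi\|_\infty^2\big).\label{var}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} For $|S|\le L$ and $t\le1$, Aronson's bounds \cite{Ar} give
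$$
c\,q_{ct}(y-x)\le p_t(x,y)\le Cq_{Ct}(y-x).
$$
For a small $a>0$, the function $V=\exp(a\sqrt{1+|x|^2})$ satisfies $\frac12\Delta V+S\cdot\nabla V\le C-cV$. By Harris' theorem \cite{HM}, this inequality and the lower bound on $p_1$ give a unique invariant law, with
$$
\int Vf\le C,\qquad \|p_t(x,\cdot)-f\|_{L^1}\le CV(x)e^{-ct}.
$$
The constants depend only on those in the two hypotheses. From $f(y)=\int f(x)p_1(x,y)\dd x$ we get $f\le C/V$. For $t\ge2$ we have $|p_t(x,y)-f(y)|\le C\|p_{t-1}(x,\cdot)-f\|_{L^1}$. These estimates prove \eqref{mix}.

The Fourier transform of the equation $\frac12\Delta f=\operatorname{div}(Sf)$ gives $\|\nabla f\|\le2L\|f\|\le C$. The same equation gives
$$
f=q_1*f-\int_0^1\operatorname{div}\big(q_s*(Sf)\big)\dd s .
$$
Since $\|\nabla q_s(\cdot+w)-\nabla q_s\|_{L^1}\le C\min(s^{-1/2},|w|/s)$, we obtain \eqref{reg}.

Finally, the covariance of $\varphi(X_0)$ and $\varphi(X_s)$ is bounded by each of $\|\pi_s\|_{L^1}\|\varphi\|_\infty^2$, $C\|\varphi\|^2$ and $\|\pi_s\|_{L^2}\|\varphi\|^2$. So \eqref{var} follows from \eqref{mix}. \qed

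\medskip
By \eqref{mix} and the Markov property, the joint law of $(X_t,\,t\le T_1+1)$ and $(X_t,\,t\ge T/2)$ is within $o(1)$ of the product law in total variation, uniformly in $S$. In the rest of this section we may thus suppose that the second block comes from an independent stationary copy $X'$. Denote the centred empirical measures by $Z=\mu_T-f\dd x$ and $Z'=\mu_T'-f\dd x$.

\begin{lemma}\label{quad}
The variable $Y=\iint\kappa_h(x-x')Z(\mathrm dx)Z'(\mathrm dx')$ satisfies
$$
\E_SY^2\le\frac C{T^2}\times
\begin{cases}1,&d\le3,\\ \log(1/h),&d=4,\\ h^{4-d},&d\ge5.\end{cases}
$$
\end{lemma}

\noindent\textbf{Proof.} Put $\pi_{-t}(x,y)=\pi_t(y,x)$. Then $\E_SY^2$ is the average, over $s,t\in I$ and $s',t'\in I'$, of
$$
\int\kappa_h(x-x')\kappa_h(y-y')\pi_{t-s}(x,y)\pi_{t'-s'}(x',y')\dd x\dd y\dd x'\dd y' .
$$
Let $u=\max(|t-s|,|t'-s'|)$. We integrate first in the two variables of the factor with lag $u$. By \eqref{mix} and $\int|\pi_u(x,y)|\dd y\le C$, the result is at most $C\min(h^{-d},u^{-d/2}e^{-cu})$. The other factor has $L^1$ norm at most $2$. Hence
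$$
\E_SY^2\le\frac C{T^2}\int_0^\infty u\min\big(h^{-d},u^{-d/2}e^{-cu}\big)\dd u ,
$$
which gives the three bounds. \qed

\medskip
The next lemma is the main step.

\begin{lemma}\label{key}
Fix an integer $m\ge2$. There are constants $C$ and $h_0$, depending only on $d,L,m$, with the following property. Let $h<h_0$, $\lambda=\log(1/h)$ and $\tau=\lambda^Ch^2$. There are a radius $\ell_*\le h^m$ and a Borel function $k(\omega,\omega')$ of two paths on $[0,\tau]$, invariant under their common translations, such that
\begin{equation}\label{kbound}
|k(\omega,\omega')|\le\lambda^Ch^{-d}\,\1_{\{|\omega_0-\omega_0'|\le\lambda^Ch\}}
\end{equation}
and
\begin{equation}\label{kmean}
\Big|\int\E_{x,x'}k(X,X')\,f(x')\dd x'-\bar f(x)\Big|\le\lambda^Ch^m\|f\|_\infty
\end{equation}
for all $x$, all measurable $S$ with $|S|\le L$, and all bounded $f\ge0$ such that the measure $f\dd x$ is invariant. Here $X,X'$ are independent solutions of \eqref{sde} started at $x,x'$, and $\bar f(x)$ is the mean of $f$ over the ball with centre $x$ and radius $\ell_*$.
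\end{lemma}

The idea is the following. The path $X'$ gives information on $f$ only at the scale $h$. We pass from each scale to the next finer one by a linear map. The coefficients of these maps depend on $S$, but they are weights of loops near $x$, and products of such weights can be estimated from the single path $X$.

\medskip
\noindent\textbf{Proof.} We construct $k$ for $\omega_0=x=0$ and extend it by translation. We may assume $f\le1$. Put $\ell_j=2^{-j}h$ for $0\le j\le J$, where $J\le C\lambda$ is the first index with $\ell_J\le h^m$, and take $\ell_*=\ell_J$. Let $\B_j(r)$ be the ball with centre $0$ and radius $r\ell_j$.

We call a quantity \emph{moderate} if it is bounded by $\lambda^C$, and we write $a\approx a'$ if $|a-a'|\le\lambda^Ch^m$. In this proof, functions carry the supremum norm, and $\|\cdot\|$ is the corresponding operator norm. The exponent $C$ is increased a bounded number of times and never depends on $h,j,S,f$. Note that $\lambda^Ce^{-c\lambda^2}\approx0$.

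\medskip
\emph{Step 1. Path operators.} Let $\W_j$ be the class of sums of a moderate number of operators of the form
$$
A\varphi(y)=\E_y\big[\xi\,\varphi(X_t)\big],\qquad 0\le t\le\lambda^C\ell_j^2,\quad|\xi|\le\lambda^C ,
$$
where the time $t$ and the Borel functional $\xi$ of $(X_s,\,s\le t)$ do not depend on $S$. By the Markov property, a product of a bounded number of elements of $\W_j$ is in $\W_j$. Also $\W_{j+1}\subset\W_j$.

Let $A^\circ$ be the operator given by the same formula when $S=0$. By Girsanov's theorem and Pinsker's inequality, the two laws on $[0,t]$ are within $L\sqrt t$ in total variation. Therefore
\begin{equation}\label{close}
\|A-A^\circ\|\le\lambda^Ch,\qquad A\in\W_j .
\end{equation}

Let $u,v$ be functions supported in $\B_j(r)$, with $r\ge1$, $u$ and $\ell_j^dv$ moderate. The choice
$$
t=r^2\ell_j^2,\qquad \xi=u(X_0)v(X_t)/q_t(X_t-X_0)
$$
defines an operator $[u,v]\in\W_j$ with $[u,v]^\circ\varphi=u\int v\varphi$. For every $S$, the function $[u,v]\varphi$ vanishes where $u$ vanishes, and it depends only on the values of $\varphi$ on the support of $v$.

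\medskip
\emph{Step 2. Approximate regeneration.} Let $\B=\B_j(1)$ and $K=[\1_\B,\1_\B/|\B|]$. Then $K^\circ$ is a projection of rank one and norm one, so
$$
\|(\zeta-K^\circ)^{-1}\|\le|\zeta-1|^{-1}+2|\zeta|^{-1},\qquad \zeta\in\mathbb C\setminus\{0,1\}.
$$
By \eqref{close}, $\|K-K^\circ\|\le\eta:=\lambda^Ch$. Hence the spectrum of $K$ lies in the open discs of radius $8\eta$ around $0$ and $1$. Outside these discs the resolvent of $K$ satisfies the same bound multiplied by two.

Let $\Pi$ be the spectral projection of $K$ for the disc around $1$. Integration over $|\zeta-1|=1/2$ gives $\|\Pi-K^\circ\|\le C\eta$. Thus $\Pi$ has rank one, and $K\Pi=\zeta_1\Pi$ with $|\zeta_1-1|\le8\eta$. Integration over $|\zeta|=8\eta$ gives $\|K^m(\mathrm{Id}-\Pi)\|\le C\eta^m$. Since $|1-\zeta_1^m|^m\le C\eta^m$, the operator
$$
R_j=\mathrm{Id}-(\mathrm{Id}-K^m)^m\in\W_j
$$
satisfies $R_j\approx\Pi$. Also $R_j^\circ=K^\circ$.

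For $H\in\W_j$ define the number $\langle H\rangle_j$ by $\Pi H\Pi=\langle H\rangle_j\Pi$. We call it a \emph{loop value} of level $j$. It is moderate, and
\begin{equation}\label{loop}
R_jHR_j\approx\langle H\rangle_jR_j,\qquad
\Big|\langle H\rangle_j-\frac1{|\B|}\int_\B H^\circ\1_\B\Big|\le\lambda^Ch .
\end{equation}

\medskip
\emph{Step 3. Factorization of the function $1$ and of the density $f$ through $R_j$.} Write $\ell=\ell_j$. For $z$ in the lattice $(\ell/\lambda)\mathbb Z^d$ put
$$
v_z(y)=q_{\ell^2/2}(y-z)\1_{\{|y-z|\le\lambda\ell\}},\qquad u_z=(\ell/\lambda)^dv_z .
$$
By Poisson's summation formula, $(\ell/\lambda)^d\sum_zq_s(y-z)=1+O(e^{-c\lambda^2})$ uniformly in $y$, for $s=\ell^2/2$ and for $s=\ell^2/4$. Moreover
$$
q_{\ell^2/2}(y-z)\,q_{\ell^2/2}(y'-z)=q_{\ell^2}(y'-y)\,q_{\ell^2/4}\big(z-\tfrac{y+y'}2\big).
$$
The truncation at $\lambda\ell$ costs $O(e^{-c\lambda^2})$. So for all $y$
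\begin{equation}\label{pois}
\sum_zu_z(y)\le1+Ce^{-c\lambda^2},\qquad
\int\Big|\sum_zu_z(y)v_z(y')-q_{\ell^2}(y'-y)\Big|\dd y'\approx0 .
\end{equation}

Fix a moderate $r\ge\lambda^2$. From now on $z$ runs over the lattice points of $\B_j(3r/2)$, whose number is moderate. Let $\chi$ be multiplication by the indicator of $\B_j(5r/4)$. Define the following elements of $\W_j$:
\begin{gather*}
A_z=[u_z,\1_\B/|\B|],\qquad B_z=[\1_\B,v_z],\qquad Q=\sum_zA_zR_jB_z,\\
\bar P\varphi(y)=\E_y\big[\1_{\{|X_{\ell^2}-y|\le\lambda\ell\}}\varphi(X_{\ell^2})\big],\qquad
D=\chi(\bar P-Q)\chi,\qquad G=\sum_{n=0}^{m-1}D^n .
\end{gather*}
We have $Q^\circ\varphi=\sum_zu_z\int v_z\varphi$. Thus $D^\circ\approx0$ by \eqref{pois}, and $\|D\|\le\lambda^Ch$ by \eqref{close}. In particular $D^m\approx0$.

The value $(\bar P-Q)\varphi(y)$ depends only on the values of $\varphi$ within distance $2\lambda\ell$ of $y$, and $2m\lambda\le r/4$ for small $h$. So for $n\le m$ the functions $(\bar P-Q)^n\varphi$ and $D^n\varphi$ agree on $\B_j(r)$, and they agree everywhere if $\varphi$ is supported in $\B_j(r)$.

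Iterating $m$ times the relation $1\approx\bar P1=Q1+(\bar P-Q)1$, we obtain
\begin{equation}\label{right}
GQ1\approx1\qquad\text{on }\B_j(r).
\end{equation}
Put $\nu_j(\varphi)=\ell_j^{-d}\int f\varphi$. If $\varphi$ is supported in $\B_j(2r)$, then $|\nu_j(\varphi)|\le\lambda^C\|\varphi\|_\infty$. If it is also moderate, the invariance of $f$ and the Gaussian tails of $X_{\ell^2}-X_0$ give
$$
\nu_j(\varphi)=\nu_j(P_{\ell^2}\varphi)\approx\nu_j(Q\varphi)+\nu_j\big((\bar P-Q)\varphi\big).
$$
Iterating $m$ times, we obtain
\begin{equation}\label{left}
\nu_j(\varphi)\approx\nu_j(QG\varphi)\qquad\text{for moderate $\varphi$ supported in }\B_j(r).
\end{equation}

\medskip
\emph{Step 4. Estimation of products of loop values.} Let $H\in\W_j$. By \eqref{loop} and \eqref{right},
$$
G\sum_zA_zR_jHR_jB_z1\approx\langle H\rangle_j\,GQ1\approx\langle H\rangle_j\qquad\text{on }\B_j(r).
$$
The operator applied to $1$ on the left belongs to $\W_j$, and $\langle H\rangle_j$ does not depend on $r$. So for every moderate $r$ there is a moderate functional $\xi$, of duration at most $\lambda^C\ell_j^2$ and not depending on $S$, such that
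\begin{equation}\label{obs}
\E_y\xi\approx\langle H\rangle_j\qquad\text{for all }y\in\B_j(r).
\end{equation}

The right side does not depend on $y$, and this allows us to multiply. Let $\Phi_1,\dots,\Phi_n$, $n\le m$, be loop values of levels $j_1\ge\dots\ge j_n$. Choose successively functionals $\xi_i$, of durations $t_i$, which satisfy \eqref{obs} for $\Phi_i$ with the radius
$$
r_i=\lambda^2+\lambda\,(t_1+\dots+t_{i-1})^{1/2}/\ell_{j_i}.
$$
This radius is moderate because the scales $\ell_{j_i}$ are nondecreasing. The process started at $0$ lies in $\B_{j_i}(r_i)$ at time $t_1+\dots+t_{i-1}$ with probability $1-O(e^{-c\lambda^2})$. Evaluate $\xi_1,\dots,\xi_n$ on consecutive pieces of the path, and let $\xi$ be their product. Then $\xi$ is moderate and has duration at most $\lambda^Ch^2$. The Markov property, applied from the last piece to the first, gives
\begin{equation}\label{prod}
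\E_0\xi\approx\Phi_1\cdots\Phi_n .
\end{equation}

\medskip
\emph{Step 5. Passage from one scale to the next.} Now take $r=\lambda^2$ at every level, and mark the objects of Step 3 with the index $j$. Define a vector $M_j$, indexed by pairs of lattice points, by
$$
M_j(z,z')=\nu_j\big(A_{j,z}R_jB_{j,z'}1\big).
$$
Its length and its entries are moderate. Let $H\in\W_j$ satisfy $H=\1_{\B_j(r)}H\1_{\B_j(r)}$. Applying \eqref{right}, \eqref{left} and \eqref{loop}, in this order, we get
\begin{equation}\label{transfer}
\nu_j(H1)\approx\nu_j(Q_jG_jHG_jQ_j1)\approx\sum_{z,z'}\big\langle B_{j,z}G_jHG_jA_{j,z'}\big\rangle_j\,M_j(z,z').
\end{equation}

For $j<J$ take $H=2^dA_{j+1,w}R_{j+1}B_{j+1,w'}$. The support condition holds because $(3r/2+\lambda)\ell_{j+1}\le r\ell_j$, and $\nu_j(H1)=M_{j+1}(w,w')$. Hence
$$
M_{j+1}\approx\T_jM_j ,
$$
where the entries of the matrix $\T_j$ are loop values of level $j$. For $j=J$ take for $H$ the multiplication by $\ell_J^d\1_{\B_J(1)}/|\B_J(1)|$. This gives $\bar f(0)\approx\T_JM_J$, where $\T_J$ is a row of loop values.

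We must check that the errors do not grow from level to level. Let $j<J$. Since $G_j^\circ\approx\mathrm{Id}$, the second part of \eqref{loop} gives $\|\T_j-\T_j^0\|\le\lambda^Ch$, where the matrix
$$
\T_j^0\big((w,w'),(z,z')\big)=2^d\int v_{j,z}u_{j+1,w}\ \int v_{j+1,w'}u_{j,z'}
$$
does not depend on $S$. Its entries are nonnegative. We have $2^dv_{j,z}u_{j+1,w}=u_{j,z}v_{j+1,w}$ and $\int v_{j+1,w}\le1$, so by \eqref{pois} its row sums are at most $1+Ce^{-c\lambda^2}$. As $J\le C\lambda$, all products of consecutive matrices $\T_j$ or $\T_j^0$ with $j<J$ have norm at most $2$. Therefore
\begin{equation}\label{chain}
\bar f(0)\approx\T_J\T_{J-1}\cdots\T_0M_0 .
\end{equation}

\medskip
\emph{Step 6. The kernel.} In \eqref{chain} write $\T_j=\T_j^0+(\T_j-\T_j^0)$ for $j<J$ and expand. The terms with $m$ or more factors $\T_j-\T_j^0$ contribute at most
$$
\lambda^C\sum_{n\ge m}(J\lambda^Ch)^n\approx0 .
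$$
In each of the other terms, multiply out the known consecutive matrices $\T_j^0$ first. A product of a bounded number of matrices of moderate size remains. We conclude that
$$
\bar f(0)\approx\sum_ic_i\,\Psi_i\,M_0(z_i,z_i'),
$$
where the number of terms is moderate, the $c_i$ are moderate and do not depend on $S$ or $f$, and each $\Psi_i$ is a product of at most $m$ loop values.

By \eqref{prod}, $\Psi_i\approx\E_0\xi_i$. By definition, $M_0(z_i,z_i')=h^{-d}\int f(x')\E_{x'}\xi_i'\dd x'$ for a moderate functional $\xi_i'$ of duration at most $\lambda^Ch^2$, which vanishes unless the path starts in $\B_0(2\lambda^2)$. The function
$$
k(\omega,\omega')=h^{-d}\sum_ic_i\,\xi_i(\omega-\omega_0)\,\xi_i'(\omega'-\omega_0)
$$
satisfies \eqref{kbound} and \eqref{kmean}. \qed

\medskip
We now show that replacing $\kappa_h$ by $k$ adds little variance.

\begin{lemma}\label{corr}
Let $d\ge5$ and $h=T^{-1/(d-2)}$. Let $k$ be the kernel of Lemma \ref{key}, $\tilde k(\omega,\omega')=k(\omega,\omega')-\kappa_h(\omega_0-\omega_0')$, and
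$$
V_T=\frac1{T_1^2}\int_I\int_{I'}\tilde k\big(X^{(t)},X'^{(t')}\big)\dd t'\dd t .
$$
Then $\operatorname{Var}_SV_T\le\lambda^Ch^d$ for all $S\in\Sigma$.
\end{lemma}

\noindent\textbf{Proof.} Note that $h^2/T=h^{4-d}/T^2=h^d$. We use Hoeffding's decomposition
$$
\tilde k(\omega,\omega')=k_1(\omega)+k_1'(\omega')-\E_SV_T+k_2(\omega,\omega'),
$$
where $k_1(\omega)=\E_S\tilde k(\omega,X')$ and $k_1'(\omega')=\E_S\tilde k(X,\omega')$. The kernel $\tilde k$ is translation invariant and satisfies \eqref{kbound}, so $|k_1|+|k_1'|\le\lambda^C$.

\emph{The linear terms.} Let $\E^\circ$ denote expectation for $S=0$, and put
$$
k^\sharp(\omega)=\int\E^\circ_{x'}\tilde k(\omega,X')\dd x' .
$$
This function is translation invariant and bounded by $\lambda^C$. Applying \eqref{kmean} with $S=0$ and $f=1$, and using $\int\kappa=1$, we get $|\E k^\sharp(W)|\le\lambda^Ch$. The total variation bound used for \eqref{close}, together with \eqref{reg}, gives
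$$
k_1(\omega)=f(\omega_0)k^\sharp(\omega)+O(\lambda^Ch)
$$
uniformly in $\omega$. Using the total variation bound once more, we find $\sup_x|\E_xk_1(X)|\le\lambda^Ch$. In the same way, for $|\varphi|\le1$,
\begin{align*}
\E_S\big[k_1(X)\varphi(X_\tau)\big]
&=\int f(x)^2\,\E\big[k^\sharp(W)\varphi(x+W_\tau)\big]\dd x+O(\lambda^Ch)\\
&=\E\Big[k^\sharp(W)\int f(y-W_\tau)^2\varphi(y)\dd y\Big]+O(\lambda^Ch)=O(\lambda^Ch).
\end{align*}
The last step uses $\|f(\cdot-w)^2-f^2\|_{L^1}\le2|w|\,\|f\|\,\|\nabla f\|$ and the bound on $\E k^\sharp(W)$.

For $u\ge\tau$ apply this estimate to $P_{u-\tau}g$, where $g(x)=\E_xk_1(X)$ is bounded by $\lambda^Ch$. It shows that the covariance of $k_1(X^{(0)})$ and $k_1(X^{(u)})$ is at most $\lambda^Ch^2$ in absolute value. This covariance is also at most $\lambda^Ce^{-cu}$ for all $u$, by \eqref{mix}. We use the first bound for $\tau\le u\le\lambda^2$ and the second elsewhere. The time average of $k_1$ then has variance at most $\lambda^Ch^2/T$. The same argument applies to $k_1'$, because $\int\E^\circ_{x,0}\tilde k\dd x=\int\E^\circ_{0,x'}\tilde k\dd x'$.

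\emph{The degenerate term.} Its second moment is the average of
$$
\E_S\,k_2\big(X^{(s)},X'^{(s')}\big)\,k_2\big(X^{(t)},X'^{(t')}\big).
$$
Let $u=\max(|t-s|,|t'-s'|)$. The kernel $k_2$ is centred in each argument. So for $u>\lambda^2$ this expectation is at most $\lambda^Ch^{-2d}e^{-c\lambda^2}\le h^d$, by \eqref{mix}. For $u\le\lambda^2$ we use
$$
|k_2|\le\lambda^C\big(1+h^{-d}\1_{\{|\omega_0-\omega_0'|\le\lambda^Ch\}}\big).
$$
Condition on the process with the smaller lag. By Lemma \ref{basic}, each indicator has expectation at most $\lambda^Ch^d$, and their product has expectation at most $\lambda^Ch^d\min(1,h^d(u\wedge1)^{-d/2})$. These lags therefore contribute at most
$$
\frac{\lambda^C}{T^2}\int_0^{\lambda^2}u\big(1+\min(h^{-d},u^{-d/2})\big)\dd u\le\frac{\lambda^Ch^{4-d}}{T^2}.
$$
The lemma is proved. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}.} The integral term in \eqref{exp} equals $(Z+Z')(f)$. We have
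$$
U_T:=\iint\kappa_h(x-x')\mu_T(\mathrm dx)\mu_T'(\mathrm dx')=\int f\,(\kappa_h*f)+(Z+Z')(\kappa_h*f)+Y .
$$
Since $|1-\hat\kappa(u)|\le C(|u|\wedge1)^{2\beta}$, Plancherel's formula gives
$$
\Big|\int f\,(\kappa_h*f)-\|f\|^2\Big|\le Ch^{2\beta},\qquad \|\kappa_h*f-f\|\le Ch^\beta .
$$
By \eqref{var}, $(Z+Z')(\kappa_h*f-f)=O_\P(h^\beta T^{-1/2})$. In each case of \eqref{rate} we have $h^\beta T^{-1/2}\le\rho_T^2$, and $Y=O_\P(\rho_T^2)$ by Lemma \ref{quad}. Thus
\begin{equation}\label{U}
U_T=\int f\,(\kappa_h*f)+(Z+Z')(f)+O_\P(\rho_T^2).
\end{equation}

If $d\le4\beta$, then $\hat N_T=U_T$ and $h^{2\beta}\le\rho_T^2$, which proves \eqref{exp}.

If $d>4\beta$, then $h=T^{-1/(d-2)}$, $\rho_T^2=h^{d/2}$ and $\hat N_T=U_T+V_T$. Integrate \eqref{kmean} with $m=d$ against $f(x)\dd x$, and use \eqref{reg} to replace $\bar f$ by $f$. This gives
$$
\E_SV_T=\|f\|^2-\int f\,(\kappa_h*f)+O(\lambda^Ch^d).
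$$
Now \eqref{exp} follows from \eqref{U} and Lemma \ref{corr}. \qed

\section{Proof of Theorem \ref{T2}}\label{S2}

We have $f_*\in H^1$, and $|\hat f_*|\ge1/2$ near the origin. Hence Plancherel's formula gives, for all $\vth,\vth'$,
\begin{equation}\label{shift}
c\,(|\vth-\vth'|\wedge1)\le\|f_\vth-f_{\vth'}\|_{H^{-1}}\le\|f_\vth-f_{\vth'}\|\le C(|\vth-\vth'|\wedge1).
\end{equation}
Let $\bar Z=Z+Z'$, and let $e_T=O_\P(\bar\rho_T^2)$ be the remainder in \eqref{exp}. Then
\begin{equation}\label{dT}
\delta_T=\inf_{\vth\in\Theta}\big\{\|f-f_\vth\|^2+\bar Z(f-f_\vth)\big\}+e_T .
\end{equation}
Under $\mathcal H_0$ this gives $\delta_T\le e_T$, so the first assertion holds for a large $d_\vep$.

Under the alternative, choose $\vth_1\in\Theta$ with $\|f-f_{\vth_1}\|\le2\inf_\Theta\|f-f_\vth\|$. By \eqref{var}, the ratio $\bar Z(f-f_{\vth_1})/\|f-f_{\vth_1}\|$ is $O_\P(T^{-1/2})$. By Fourier inversion and \eqref{shift},
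$$
|\bar Z(f_{\vth_1}-f_\vth)|\le C\|f_{\vth_1}-f_\vth\|\int(1+|u|)\,|\hat f_*(u)|\,\Big|\int e^{iu\cdot x}\bar Z(\mathrm dx)\Big|\dd u .
$$
The integral in $u$ has expectation $O(T^{-1/2})$, by \eqref{var} and $\mathcal A_1$. Since $\|f_{\vth_1}-f_\vth\|\le3\|f-f_\vth\|$, we obtain
$$
\sup_{\vth\in\Theta}\frac{|\bar Z(f-f_\vth)|}{\|f-f_\vth\|}=O_\P(T^{-1/2}).
$$
As $T^{-1}\le\bar\rho_T^2$, it follows from \eqref{dT} that
$$
\delta_T\ge\tfrac12\inf_{\vth\in\Theta}\|f-f_\vth\|^2-O_\P(\bar\rho_T^2).
$$
So the second assertion holds for a large $C_\vep$. \qed

\section{Proof of Theorem \ref{T3}}\label{S3}

We use Ingster's method of random signs \cite{IS}. Fix a cube $\mathcal C\subset\{|x|<r_0\}$. The density $f_*$ is positive, and it is smooth by elliptic regularity. For a small function $p$ of class $C^2$, supported in $\mathcal C$ and with zero integral, put
$$
S_p=S_*+g_p,\qquad g_p=\frac{\frac12\nabla p-S_*p}{f_*+p}.
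$$
Then $S_p\,(f_*+p)=S_*f_*+\frac12\nabla p$, so $f_*+p$ solves the stationary Fokker-Planck equation for $S_p$. For a bounded continuous drift, a probability density which solves this equation is invariant (\cite{EK}, Theorem 4.9.17). Thus $f_{S_p}=f_*+p$, and $S_p\in\Sigma_\beta$ when $\|p\|_{C^1}$ and $\|p\|_{H^\beta}$ are small.

By \eqref{shift}, $\|f_\vth-f_*\|\le C\|f_\vth-f_*\|_{H^{-1}}$. The triangle inequality in the two norms then gives
\begin{equation}\label{sep}
\|p\|\le C\inf_\vth\|f_*+p-f_\vth\|+C\|p\|_{H^{-1}} .
\end{equation}

Let $b>0$ be small. We shall construct functions $p_\sigma$, indexed by vectors of signs, with $S_{p_\sigma}\in\mathcal H_1(cb\rho_T)$. We shall show that the uniform mixture of their laws is within $Cb^2+o(1)$ of $\P_{S_*}$ in total variation. This proves the theorem. In all cases $\|p_\sigma\|_{L^1}\to0$, so in computing the mixture we may give $X_0$ the density $f_*$.

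\medskip
\emph{The case $d\ne4$.} Let $\phi=\partial_1\phi_0$, where $\phi_0\ne0$ is smooth and supported in the open unit cube. Place $n\asymp h^{-d}$ disjoint cells $x_i+h(0,1)^d$ in $\mathcal C$ and put
$$
p_\sigma(x)=\eta\sum_{i=1}^n\sigma_i\,\phi\Big(\frac{x-x_i}h\Big).
$$
For $d\ge5$ we take the bandwidth $h$ of Section 2 and $\eta=bh^{\bar\beta}$. For $d\le3$ we take instead a small fixed $h$ and $\eta=bT^{-1/2}$. In both cases $\eta=b\rho_T$ and
$$
\|p_\sigma\|\asymp\eta,\quad\|p_\sigma\|_{H^{-1}}\le Ch\eta,\quad\|p_\sigma\|_{C^1}\le C\eta/h,\quad\|p_\sigma\|_{H^\beta}\le C\eta h^{-\beta}.
$$
The last bound follows by interpolation between integer orders. By \eqref{sep}, $S_{p_\sigma}\in\mathcal H_1(cb\rho_T)$.

Put $a=\eta/h$. On the $i$th cell $g_{p_\sigma}=\sigma_io_i+e_i$, where $o_i,e_i$ are supported in the cell, do not depend on $\sigma$, and satisfy $|o_i|\le Ca$ and $|e_i|\le Ca\eta=Ca^2h$. With all integrands evaluated at $X_t$, define
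\begin{gather*}
\zeta_i=\int_0^To_i\cdot\mathrm dW_t,\qquad Y_i=\int_0^To_i\cdot e_i\dd t,\\
\Lambda_i=\int_0^Te_i\cdot\mathrm dW_t-\frac12\int_0^T\big(|o_i|^2+|e_i|^2\big)\dd t .
\end{gather*}
By Girsanov's formula, the mixture has density $\prod_ie^{\Lambda_i}\cosh(\zeta_i-Y_i)$ with respect to $\P_{S_*}$. The convexity of $\log\cosh$ gives
$$
\log\cosh(\zeta-Y)\ge\log\cosh\zeta-Y\tanh\zeta\ge\frac{\zeta^2}2-\frac{\zeta^4}{12}-|\zeta Y| .
$$
Since $\E_{S_*}\zeta_i^2=\E_{S_*}\int_0^T|o_i|^2\dd t$, the Kullback-Leibler divergence $\mathcal K$ of $\P_{S_*}$ from the mixture satisfies
$$
\mathcal K\le\sum_i\E_{S_*}\Big[\frac12\int_0^T|e_i|^2\dd t+|\zeta_iY_i|+\frac{\zeta_i^4}{12}\Big].
$$
Let $\tau_i$ be the time spent in the $i$th cell. By the Cauchy-Schwarz and Burkholder inequalities, the $i$th term is at most
$$
Ca^4\Big(h^2\E_{S_*}\tau_i+h\big(\E_{S_*}\tau_i\;\E_{S_*}\tau_i^2\big)^{1/2}+\E_{S_*}\tau_i^2\Big)
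\le Ca^4\big(h^2\E_{S_*}\tau_i+\E_{S_*}\tau_i^2\big).
$$
For $d\le3$ the bound $\tau_i\le T$ gives $\mathcal K\le Cb^4$. For $d\ge5$, Lemma \ref{basic} gives $\E_{S_*}\tau_i\le CTh^d$ and
$$
\E_{S_*}\tau_i^2\le CTh^d\int_0^T\min\big(1,h^d(u\wedge1)^{-d/2}\big)\dd u\le CTh^d(h^2+Th^d).
$$
Summing over the cells, we find
\begin{equation}\label{KL}
\mathcal K\le C\eta^4\big(T^2h^{d-4}+Th^{-2}\big)=Cb^4\big(1+h^{(4\bar\beta-d)/2}\big)\le Cb^4 .
\end{equation}
Pinsker's inequality completes this case. The first term in \eqref{KL} comes from repeated visits to a cell and the second from single visits. They are of the same order when $\bar\beta=d/4$, which explains the change of regime in \eqref{rate}.

\medskip
\emph{The case $d=4$.} Here many scales are needed. Fix $\alpha=1/(100\beta)$ and take a compactly supported orthonormal wavelet basis of regularity greater than $\beta+2$. Let $\phi_i$ be the wavelets supported in $\mathcal C$ whose dyadic scales $h_i$ lie in $[T^{-2\alpha},T^{-\alpha}]$. Their number is $O(T^{8\alpha})$, and $\sum_ih_i^4\asymp\log T$. For $|s|\le\beta$ we have (see \cite{Me})
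$$
\Big\|\sum_ic_i\phi_i\Big\|_{H^s}^2\asymp\sum_ic_i^2h_i^{-2s}.
$$
Put
$$
p_\sigma=\sum_i\sigma_ia_i\phi_i,\qquad a_i=b\,T^{-1/2}(\log T)^{-1/4}h_i^2 .
$$
Then $\|p_\sigma\|\asymp b\rho_T$, $\|p_\sigma\|_{H^{-1}}=o(\|p_\sigma\|)$, $\|p_\sigma\|_{H^\beta}\to0$ and $\|p_\sigma\|_{C^1}\le CT^{-1/2+2\alpha}$. Again $S_{p_\sigma}\in\mathcal H_1(cb\rho_T)$.

Let $g_i=a_i(\frac12\nabla\phi_i-S_*\phi_i)/f_*$. Then
$$
\|g_i\|_\infty\le CT^{-1/2+2\alpha},\qquad\Big\|g_{p_\sigma}-\sum_i\sigma_ig_i\Big\|_\infty\le CT^{-1+4\alpha}.
$$
By Pinsker's inequality, $\P_{S_{p_\sigma}}$ is within $o(1)$ of the law with drift $S_*+\sum_i\sigma_ig_i$ and initial density $f_*$. Let $\mathcal L_\sigma$ be the density of this law with respect to $\P_{S_*}$. It is defined for every real vector $\sigma$, and
$$
\mathcal L_\sigma\mathcal L_{\sigma'}=\mathcal L_{\sigma+\sigma'}\exp(\sigma^\top\hat\Gamma\sigma'),\qquad
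\hat\Gamma_{ii'}=\int_0^T(g_i\cdot g_{i'})(X_t)\dd t .
$$
Put $\Gamma=\E_{S_*}\hat\Gamma$. By \eqref{var},
$$
\E_{S_{p_\sigma}}\sum_{i,i'}|\hat\Gamma_{ii'}-\Gamma_{ii'}|\le CT^{16\alpha}\,T^{-1+4\alpha}\big(\sqrt T+T\|p_\sigma\|_\infty\big)\le CT^{-1/4}.
$$
So the event $\Omega=\{\sum_{i,i'}|\hat\Gamma_{ii'}-\Gamma_{ii'}|\le T^{-1/8}\}$ has probability $1-o(1)$ under all these alternatives, uniformly. Let $\bar{\mathcal L}$ be the average of $\mathcal L_\sigma$ over the signs. Then $\E_{S_*}\bar{\mathcal L}\1_\Omega\to1$ and
$$
\E_{S_*}\bar{\mathcal L}^2\1_\Omega\le(1+o(1))\,\E\exp(\sigma^\top\Gamma\sigma'),
$$
where $\sigma,\sigma'$ are independent vectors of uniform signs. For every real vector $x$,
$$
0\le x^\top\Gamma x\le CT\Big\|\sum_ix_ia_i\phi_i\Big\|_{H^1}^2\le CT\sum_ix_i^2a_i^2h_i^{-2}.
$$
By the monotonicity of eigenvalues, $\operatorname{tr}\Gamma^2\le C\sum_i(Ta_i^2h_i^{-2})^2\le Cb^4$. The inequality $\cosh t\le e^{t^2/2}$ allows us to replace first $\sigma$ and then $\sigma'$ by standard Gaussian vectors. For small $b$ this gives
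$$
\E\exp(\sigma^\top\Gamma\sigma')\le\det(\mathrm{Id}-\Gamma^2)^{-1/2}\le1+Cb^4 .
$$
Hence $\E_{S_*}|\bar{\mathcal L}-1|\le\E_{S_*}|\bar{\mathcal L}\1_\Omega-1|+o(1)\le Cb^2+o(1)$. \qed

\section{Example}

Let $f_*(x)$ be proportional to $\exp(-2\sqrt{1+|x|^2})$, with $S_*(x)=-x/\sqrt{1+|x|^2}$, and let $\Theta$ be bounded. The conditions hold for $\gamma<1$ and large $L,L_1,r_0$. If $w$ is a smooth, compactly supported vector field with zero divergence, then the process
$$
\dd X_t=\Big(S_*(X_t-\vth)+\frac{w(X_t)}{f_*(X_t-\vth)}\Big)\dd t+\dd W_t
$$
has invariant density $f_\vth$. It belongs to $\mathcal H_0$ whenever the size and the support of $w$ are compatible with $\mathcal A_0$, however fast $w$ oscillates. The test uses neither $w$ nor $\vth$.

The table gives the exponent $a$ of the separation rate $T^{-a}$ for $\beta=1$, with logarithms omitted. The second row is obtained by balancing the bias $h^2$ of $U_T$ against the bound of Lemma \ref{quad}.

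\begin{center}
\begin{tabular}{l|ccccc}
 & $d=3$ & $d=4$ & $d=6$ & $d=10$ & $d\to\infty$\\ \hline
$T$ independent observations & $2/7$ & $1/4$ & $1/5$ & $1/7$ & $0$\\
Kernel statistic $U_T$ & $1/2$ & $1/2$ & $1/3$ & $1/5$ & $0$\\
Minimax rate \eqref{rate} & $1/2$ & $1/2$ & $3/8$ & $5/16$ & $1/4$
\end{tabular}
\end{center}

For $d\le4\beta$ the test is easy to compute. For $d>4\beta$ the kernel $k$ is explicit, but the power of the logarithm produced by its construction is large, and we make no claim about its behaviour for moderate $T$.

\end{document}
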